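# A Polar Prefix Can Erase the Memorization Delay: An Inverse-Square Law in a Feature-Learning Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality-Gated De-whitening (QGD) trains a diffusion model with polar (Muon) updates until a quality target is met, then hands over to fixed-gain gradient updates. For fixed, aligned features, Wang, Wang and Cai proved that a small constant polar exposure leaves a memorization delay proportional to dataset size. We construct an example showing that this guarantee does not extend to learned features, and we find the law that replaces it there.

The example denoises $n$ Gaussian points in dimension $d$, with $d\ll n\le \mathrm{poly}(d)$, at one noise level. It has a skip connection and one wide, randomly initialized hidden layer on polynomial features of large fixed degree, and it follows the idealized mixed flow. Let $N=n/d$, and let the total polar exposure $A$ be below a small constant. If the gradient updates leave the hidden layer fixed, the memorization time is $\Theta(N/(1+NA^2))$. If they train every layer, it is $\Theta(A^{-2})$ for $A\ge CN^{-1/4}$, whereas gradient flow from the same initialization needs time $\Omega(\sqrt N)$. These bounds hold for every schedule under QGD's decay envelope, including the immediate switch. At fixed exposure, an $\Omega(N)$ delay returns exactly when the readout gain is cut by a factor $\Omega(N)$.

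## 1 Introduction

Gradient training of a diffusion model fits population structure well before it fits individual examples, and the gap grows with dataset size (Bonnaire et al., 2025). Polar updates, as used by Muon (Jordan et al., 2024), shorten this gap. Wang et al. (2026) propose to use them only briefly. Their controller, QGD, runs polar updates up to a quality gate and then withdraws them under an exponential envelope.

Their guarantee is additive. In an aligned linear model, polar updates fit the empirical fluctuation at some rate $\nu$. A polar coefficient $\alpha(t)$ therefore spends at most $A=\nu\int_0^\infty\alpha$ of the memorization budget $\theta$. If $\theta-A$ stays positive, the gradient tail needs time linear in $n$ to spend the rest (their Proposition 1). The authors list nonlinear feature learning as a direction for extending this analysis.

We show that a single hidden layer can break the additive accounting. In our example, a polar prefix writes the training set into the hidden activations at amplitude $A$. The output barely changes, so the gate sees small population error and little memorization. The stored examples, however, can all be decoded by one rescaling of the readout. Gradient flow achieves a comparable fit in time $O(A^{-2})$, and this bound does not grow with $n$.

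Our results concern the model of Section 3: Gaussian data with $d\ll n\le\mathrm{poly}(d)$, one noise level, polynomial input features of large fixed degree, a wide hidden layer, exact polar factors, and $A$ below a small constant. The contributions are:

- **A complete clock for the linear tail.** When the gradient updates leave the hidden layer fixed, the memorization time is $\Theta(N/(1+NA^2))$, where $N=n/d$. The exposure compatible with a linear delay drops from a constant to $O(N^{-1/2})$.
- **A matching law when every layer trains.** The time is $\Theta(A^{-2})$ for $A\ge CN^{-1/4}$, against $\Omega(\sqrt N)$ without the prefix. No feedback rule under the envelope changes this order.
- **A sharp repair.** At fixed exposure, the delay is $\Omega(N)$ if and only if the relative readout gain is $O(1/N)$. Freezing the features at the gate does not restore the delay, but freezing the readout does.

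## 2 Related work

Bonnaire et al. (2025) derive separate quality and memorization times for random features, and Urfin et al. (2026) obtain the separation from the spectrum of a Gram matrix. The closest work is Wang et al. (2026), from which we take the mixed flow, the envelope and the two metrics. Their theorem assumes fixed features, and our example does not contradict it. We know of no earlier bounds on the delay that remains after polar updates have changed the features.

Kim et al. (2026) show that one Muon step stores many more items than one gradient step in a linear associative memory. Kumar (2026) shows that polar updates can recover a teacher subspace while the loss stays flat. Braun et al. (2026) study overfitting under spectral gradient descent. Our question is what a different optimizer does with the representation afterwards. Liu et al. (2020) found experimentally that pretraining on random labels harms later SGD. Our prefix is short and uses the true objective.

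Several ideas in the analysis have precedents. Updating a hidden layer briefly and then refitting the readout is the scheme of Ba et al. (2022) and Dandi et al. (2023), who use it to learn population directions. Montanari and Urbani (2025) tie the onset of overfitting to the growth of second-layer weights. Vardi et al. (2022) show that a spectral-norm bound on a hidden layer, unlike a Frobenius bound, does not in general control capacity independently of width. That distinction matters here, because polar exposure limits spectral movement while gradient flow limits Frobenius movement. Our harmonic decomposition of kernels follows Ghorbani et al. (2021).

## 3 A denoiser with one trainable hidden layer

**Data and Network.** Fix $\sigma>0$ and an integer $a\ge2$. Let $d\to\infty$ with $n\le d^a$ and $N=n/d\to\infty$. The training points $x_i$ and the noise $\varepsilon$ are independent $\mathcal N(0,I_d/d)$ vectors, and $y=x+\sigma\varepsilon$.

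The expectation $\mathbb E_n$ takes $x=x_i$ for a uniform index $i$ and integrates over fresh noise. Its inner product and norm on vector-valued functions are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. The norm $\|\cdot\|_{\rm pop}$ uses a fresh Gaussian $x$.

The denoiser is
$$
D(y)=sy+Bh(y),\qquad h(y)=\tfrac1{\sqrt m}\,\rho\big(\sqrt m\,W\phi(y)\big),\qquad \phi(y)=(y/|y|)^{\otimes k}.
$$
The degree $k$ is fixed and the width satisfies $m\ge d^{2k+3}$. Initially $s=0$, and $W\in\mathbb R^{m\times d^k}$ and $B\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1/m)$ entries.

The activation $\rho$ acts entrywise and has bounded first and second derivatives. We assume $c_1:=\mathbb E[Z\rho'(Z)]>0$ for $Z\sim\mathcal N(0,1)$. SiLU, GELU and softplus qualify, since their even parts increase with $|z|$.

**Mixed Flow.** Let $r=x-D(y)$, $L=\frac12\|r\|_n^2$ and $\Lambda(y)=\operatorname{diag}\rho'(\sqrt mW\phi(y))$. The negative gradients are
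$$
G_s=\langle r,y\rangle_n,\qquad G_B=\mathbb E_n[rh^\top],\qquad G_W=\mathbb E_n[\Lambda B^\top r\,\phi^\top].
$$
Write $\operatorname{pol}(G)$ for any $U$ with operator norm $\|U\|\le1$ and $\langle U,G\rangle=\|G\|_*$, the nuclear norm. The compact polar factor is one choice. Training follows
$$
\begin{aligned}
\dot s&=\alpha\operatorname{pol}(G_s)+(1-\alpha)\,G_s,\\
\dot B&=\alpha\nu\operatorname{pol}(G_B)+(1-\alpha)\,\gamma_B\,d\,G_B,\\
\dot W&=\alpha\nu\operatorname{pol}(G_W)+(1-\alpha)\,\gamma_W\,d\,G_W,
\end{aligned}\tag{1}
$$
with polar speed $\nu\in(0,1]$ and relative gains $\gamma_B,\gamma_W\in[0,1]$.

The gradient term for $s$ is gain-$d$ gradient flow restricted to the matrices $sI_d$. Thus $\gamma_B=\gamma_W=1$ gives all three matrices a common gain. In these units population learning takes constant time, and the linear delay is $N$.

Solutions are absolutely continuous. They exist locally by the standard theorem for convex-valued differential inclusions (Filippov, 1988), and the energy bounds of Appendix B make them global.

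**Schedules and Exposure.** The population denoiser is $s_\star y$, where $s_\star=1/(1+\sigma^2)$. Fix $M\ge1$. A *QGD schedule* is a measurable function with
$$
\alpha(t)=1\quad(t\le t_g),\qquad 0\le\alpha(t)\le e^{-(t-t_g)/M}\quad(t>t_g),
$$
for some gate time $t_g\in[s_\star,M]$. This includes the hard switch and any feedback rule under the envelope. A schedule is *admissible* if it is a QGD schedule or is gradient flow, $\alpha\equiv0$. Its exposure, prefix included, is
$$
A=\nu\int_0^\infty\alpha(t)\,dt .
$$

**Quality and Memorization.** Let $D_{\rm emp}(y)=\mathbb E_n[x\mid y]$ be the empirical optimum, and let $\Delta=D_{\rm emp}-s_\star y$. In function space, the metrics of Wang et al. are
$$
\mathrm{gen}(t)=\frac{\|D_t-s_\star y\|_{\rm pop}^2}{\|s_\star y\|_{\rm pop}^2},\qquad
\mathrm{mem}(t)=\frac{\langle D_t-s_\star y,\Delta\rangle_n}{\|\Delta\|_n^2}.
$$
The memorization time is $\tau_\theta=\inf\{t:\mathrm{mem}(t)\ge\theta\}$.

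## 4 Learned features turn exposure into an inverse-square clock

Propositions 1–3 share the following quantifiers. Fix $\sigma,a,\rho,M$ and $\theta\in(0,1)$. For every sufficiently large fixed $k$, there are positive constants $c,C,A_0$, independent of $n,d,m$, for which the statements hold with probability tending to one. They hold simultaneously for all speeds and admissible schedules with $A\le A_0$, and for all solutions of (1). We read $1/0$ as $\infty$.

### 4.1 The gate and the tail

**Proposition 1 (The gate gives little warning).** *For any gains, every QGD schedule satisfies*
$$
\mathrm{gen}(t_g)\le CA^2+o(1),\qquad |\mathrm{mem}(t_g)|\le CA+o(1).
$$
*Gradient flow satisfies $\mathrm{gen}(t)=e^{-2(1+\sigma^2)t}+o(1)$ at each fixed $t$.*

Both methods therefore reach good quality in constant time. For small $A$, QGD leaves the gate with almost all of its memorization budget.

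**Proposition 2 (Clock of the linear tail).** *If $\gamma_B=1$ and $\gamma_W=0$, then*
$$
\frac{cN}{1+NA^2}\ \le\ \tau_\theta\ \le\ \frac{CN}{1+NA^2}.
$$

At $A=0$ this is a random-feature model, and it has the usual linear delay. After a hard switch, the tail is again least squares on fixed features. It is faster because the prefix has changed those features.

**Proposition 3 (Clock when every layer trains).** *If $\gamma_W=1$ and $\gamma_B\in[0,1]$, then*
$$
\tau_\theta\ \ge\ c\min\Big\{\frac1{\gamma_BA^2},\ \sqrt{\frac N{\gamma_B}},\ N\Big\}.
$$
*If moreover $\gamma_BA^4N\ge C$, then*
$$
\frac c{\gamma_BA^2}\ \le\ \tau_\theta\ \le\ \frac C{\gamma_BA^2}.
$$

With a common gain, gradient flow needs time $\Omega(\sqrt N)$. Any fixed exposure in $(0,A_0]$ makes the time bounded. If $A\to0$ slowly, both gate metrics tend to zero while the delay diverges as slowly as we like. Hence vanishing memorization at the gate guarantees no particular growth rate for the delay.

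**A Design Rule for the Readout.** Fix $A\in(0,A_0]$ and $\gamma_W=1$. Proposition 3 gives $\tau_\theta=\Omega(N)$ when $\gamma_B=O(1/N)$. It gives $\tau_\theta=o(N)$ along any sequence with $\gamma_BN\to\infty$. Reducing the readout gain to $O(1/N)$ is therefore necessary and sufficient for a linear delay. The hidden layer may keep its full gain.

### 4.2 What the prefix stores

Let $e_s=x-sy$ be the residual of the skip connection. Its limiting norm is $R_s=\sqrt{(1-s)^2+s^2\sigma^2}$.

**Proposition 4 (The training set becomes linearly decodable).** *Fix $\delta>0$, a time $t_1$, and $k\ge k_0(\delta,\sigma,a,\rho,M)$. There is $A_0>0$ such that, with probability tending to one, every admissible trajectory with $A\le A_0$ satisfies*
$$
\Big\|B_0(h_{t_1}-h_0)-c_1\nu\int_0^{t_1}\alpha(t)\,\frac{x-s_ty}{R_{s_t}}\,dt\Big\|_n\le\delta A+C\sqrt{\gamma_Wt_1/N}.
$$

For a QGD schedule and $t_1\ge t_g$, the integral term equals $\lambda(x-s^\circ y)$ for scalars $\lambda\asymp A$ and $s^\circ\in[0,1]$. Skip weight $s^\circ$ and readout $B_0/\lambda$ therefore approximately recover the clean training point from its noisy version.

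This readout has squared Frobenius norm of order $d/A^2$. On the initial features, the readout we construct for the same task has squared norm of order $n$. Gradient flow with gain $d$ matches a readout of squared norm $\ell^2$ in time $O(\ell^2/d)$, which gives the two clocks $A^{-2}$ and $N$.

The main difficulty is to identify $\operatorname{pol}(G_W)$. The gradient averages over a continuum of noisy inputs, and its singular values lie on many scales. We show that its nuclear norm nearly attains a Cauchy–Schwarz bound. Near-equality then forces the polar factor to send $\phi(y)$ close to one explicit vector.

Appendix B proves the lower bounds and Proposition 1. Appendix C proves Proposition 4, and Appendix D proves the upper bounds.

## 5 Discussion and conclusion

With fixed features, polar exposure advances memorization by a bounded amount. With learned features it can also change the rate at which the tail memorizes. In our example that rate becomes $A^2$, and withdrawing the polar updates does not reverse the change. An extension of the finite-exposure theorem to neural networks therefore needs a further hypothesis, such as control of the readout or of the feature spectrum at the gate.

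**Limitations.** This is a constructed example. The degree and width are large, and the population signal passes through a scalar skip connection. We analyze continuous time with exact polar factors, without momentum, minibatches or QGD's per-layer gain calibration. Memorization is measured at one noise level, so we make no claim about the copy rate of a full sampler or about the experiments of Wang et al. When $\gamma_BA^4N$ is small, Proposition 3 gives only a lower bound.

# APPENDIX

## A Conventions and estimates at initialization

In the appendices, $C$ depends only on $(\sigma,\rho,M)$, and in particular not on $k$. A constant $C_k$ may also depend on $k$, and $C'$ may also depend on a fixed time $t_1$. Terms $o(1)$ tend to zero in probability with $k$ and $t_1$ fixed. They are bounded by functions of the data and initialization alone, so they are uniform over trajectories.

Put $\beta=1-s_\star$. We always take $A\le1$ and $k>\max\{2a/(1-\beta),\,2/\beta\}$. In particular, $d^{-k/2}=o(1/n)$.

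For a vector-valued function $g$, define $\Gamma_gu=\mathbb E_n[ug]$ on scalar functions $u\in L^2(\mathbb E_n)$. Its Hilbert–Schmidt norm is $\|g\|_n$, and $\Gamma_g^*\Gamma_g$ is the integral operator with kernel $\langle g(\cdot),g(\cdot)\rangle$. Also
$$
\mathbb E_n[g_1g_2^\top]=\Gamma_{g_1}\Gamma_{g_2}^*,\qquad \big\|\mathbb E_n[g_1g_2^\top]\big\|_*\le\|g_1\|_n\|g_2\|_n. \tag{2}
$$

Let $w_l$ be the rows of $\sqrt mW_0$ and $b_l$ the columns of $\sqrt mB_0$. Put $Z_l=\langle w_l,\phi\rangle$, and let $J$ be the matrix with rows $(b_l\otimes w_l)/\sqrt m$. Write $h_0=\bar h+\tilde h$, where $\bar h=\mathbb E[\rho(Z)]\mathbf 1/\sqrt m$ is constant.

**Lemma 5.** *With probability tending to one, the following hold for $v\in\{x,y\}$.*

*(a) $\max_i\big||x_i|-1\big|=o(1)$, $\|\mathbb E_nvv^\top\|\le C/d$ and $|\mathbb E_nv|^2\le2/n$. Also $\|W_0\|,\|B_0\|\le2$ and $\|J^\top J-I\|=o(1)$.*

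*(b) The second-moment matrices of $\phi$ and $\tilde h$ have operator norm at most $C/n$, under both the training and population laws. Moreover $\|\mathbb E_nvh_0^\top\|_F\le Cn^{-1/2}$.*

*(c) $\|B_0h_0\|_n,\|B_0h_0\|_{\rm pop}\le1/n$, and $\|B_0\Lambda_0J(v\otimes\phi)-c_1v\|_n=o(1)$. Both $u=B_0^\top v$ and $u=J(v\otimes\phi)$ satisfy $m\,\mathbb E_n\sum_lu_l^4\le C$.*

*(d) Some $B^\dagger$ satisfies $\|B^\dagger\|\le C_k\sqrt N$ and $\|B^\dagger h_0-x\|_n=o(1)$.*

**Proof.** (a) All but the last claim are standard Gaussian norm and singular-value bounds. The last follows from $\mathbb E\|J^\top J-I\|_F^2\le9d^{2k+2}/m$. Note that (a) gives $\sup_y|h_0(y)|\le C$.

(b) Let $\kappa(t)$ be the covariance of $\rho(Z)$ and $\rho(Z')$ for standard Gaussians with correlation $t$. By the Hermite expansion, $\kappa$ is continuous, $|\kappa(t)|\le C|t|$, and $\kappa(t)>0$ for $t>0$.

Over the initialization, both $\langle\tilde h(y),\tilde h(y')\rangle$ and $\langle\tilde h(y),h_0(y')\rangle$ have mean $\kappa(\langle\phi(y),\phi(y')\rangle)$ and variance at most $C/m$. If $y$ and $y'$ have independent uniform directions, then
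$$
\mathbb E\langle\phi(y),\phi(y')\rangle^2\le C_kd^{-k}. \tag{3}
$$
The same bound follows for the two inner products above.

For $g\in\{\phi,\tilde h\}$, split the kernel of $\Gamma_g^*\Gamma_g$ according to whether its two arguments have the same training index. The equal-index part is block diagonal, with positive blocks of trace at most $C/n$. By (3), the other part has Hilbert–Schmidt norm $O_P(d^{-k/2})=o(1/n)$. Under the population law, (3) applies to the whole kernel. Finally,
$$
\|\mathbb E_nvh_0^\top\|_F\le|\mathbb E_nv|\,|\bar h|+\|v\|_n\|\Gamma_{\tilde h}\|\le Cn^{-1/2}.
$$

(c) The squared norms of $B_0h_0$ have expectation $O(d/m)=o(n^{-2})$. The vector
$$
B_0\Lambda_0J(v\otimes\phi)=\frac1m\sum_lb_l\langle b_l,v\rangle Z_l\rho'(Z_l)
$$
has mean $c_1v$ and total variance $O(d|v|^2/m)$. Given the data, each fourth-moment quantity is an average of $m$ independent terms with bounded mean and variance.

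(d) Put $\kappa_*=\kappa((1-\beta)^{k/2})>0$ and $B^\dagger=\kappa_*^{-1}\sum_jx_j\tilde h(x_j)^\top$. For $y=x_i+\sigma\varepsilon$, we have $\langle\phi(x_i),\phi(y)\rangle\to(1-\beta)^{k/2}$ in probability. Thus the term $j=i$ of $B^\dagger h_0(y)$ is $x_i+o(1)$ in mean square. Each other term has root mean square $O(d^{-k/2})$, so their sum is $o(1)$.

The matrix with columns $x_j$ has norm at most $C\sqrt N$. The Gram matrix of the $\tilde h(x_j)$ has bounded diagonal, and its off-diagonal part has Frobenius norm $O_P(nd^{-k/2})=o(1)$. This gives the bound on $\|B^\dagger\|$. ∎

Since $D_{\rm emp}$ is the best predictor of $x$ from $y$, part (d) gives $\|D_{\rm emp}-x\|_n=o(1)$. Together with (a), and uniformly for $s\in[0,1]$,
$$
\|e_s\|_n=R_s+o(1),\qquad \langle y,e_{s_\star}\rangle_n=o(1),\qquad \|\Delta\|_n^2=\beta+o(1). \tag{4}
$$
Here $R_s^2\ge R_{s_\star}^2=\beta$.

## B Proofs of the lower bounds and the gate estimates

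Write $f_t=B_th_t$, and define
$$
\Xi(t)=\big(1+\sqrt{\gamma_Bt}\big)\big(A+N^{-1/2}+\sqrt{\gamma_Wt/N}\big).
$$

**Lemma 6.** *For all $t\ge t'\ge0$ and $v\in\{x,y\}$,*
$$
\int_{t'}^t\|\dot W\phi\|_n\le\nu\int_{t'}^t\alpha+C\sqrt{\gamma_Wt/N}, \tag{5}
$$
$$
|\langle v,f_t\rangle_n|\le C\,\Xi(t),\qquad |s_t|\le C(1+\Xi(t)),\qquad |\mathrm{mem}(t)|\le C\,\Xi(t)+o(1). \tag{6}
$$

**Proof.** Each polar term in (1) contributes nonpositively to $\dot L$, so
$$
\dot L\le-(1-\alpha)\big(\gamma_Bd\|G_B\|_F^2+\gamma_Wd\|G_W\|_F^2\big),\qquad L(0)\le1 .
$$
By Cauchy–Schwarz, the gradient terms for $B$ and $W$ have Frobenius path lengths at most $\sqrt{\gamma_Bdt}$ and $\sqrt{\gamma_Wdt}$ up to time $t$. The polar terms have operator-norm speed at most $\nu\alpha$.

For any matrix $X$, we have $\|X\phi\|_n\le\min\{\|X\|,\,Cn^{-1/2}\|X\|_F\}$ by Lemma 5(b). This proves (5), whose last term bounds the gradient part alone. We also get $\|B_t\|_F\le\sqrt d\,(3+\sqrt{\gamma_Bt})$.

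Since $\|h_t-h_0\|_n\le C\|(W_t-W_0)\phi\|_n$, Lemma 5(a,b) gives
$$
|\langle v,f_t\rangle_n|\le\|B_t^\top v\|_n\|h_t-h_0\|_n+\|B_t\|_F\|\mathbb E_nvh_0^\top\|_F\le C\,\Xi(t).
$$
The bound on $s_t$ follows from $s_t\|y\|_n^2=\langle x-r_t-f_t,y\rangle_n$ and $\|r_t\|_n^2\le2$.

Finally, $D_t-s_\star y$ is a function of $y$, so
$$
\mathrm{mem}(t)\,\|\Delta\|_n^2=(s_t-s_\star)\langle y,e_{s_\star}\rangle_n+\langle f_t,e_{s_\star}\rangle_n .
$$
Now apply (4). ∎

**Lower Bounds in Propositions 2 and 3.** Reaching level $\theta$ requires $\Xi(t)\ge\theta/(2C)$. For small $A_0$ and large $N$, expanding $\Xi$ shows that one of
$$
\gamma_BA^2t,\qquad \gamma_Bt/N,\qquad \gamma_Wt/N,\qquad \gamma_B\gamma_Wt^2/N
$$
must exceed a positive constant. This gives both lower bounds. When $\gamma_BA^4N\ge1$, the minimum in Proposition 3 equals $1/(\gamma_BA^2)$. ∎

**Lemma 7.** *Fix $t_1$ and put $\zeta=A+N^{-1/2}$. If $A_0$ is small enough, then for $t\le t_1$ we have $s_t\in[0,1]$, $\|B_t\|\le C'$, and*
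$$
\|f_t\|_n^2+\frac{\|B_t-B_0\|_F^2}d+\|(W_t-W_0)\phi\|_n\le C'\zeta .
$$

**Proof.** On $[0,t_1]$ we have $\Xi\le C'\zeta$, so (6) gives
$$
\big|G_s-(1+\sigma^2)(s_\star-s)\big|\le C'\zeta+o(1). \tag{7}
$$
Whenever $G_s\ne0$, the derivative $\dot s$ has the sign of $G_s$. Since $0<s_\star<1$, the skip weight stays in $[0,1]$. Also $|\dot s|\le C$.

Let $u\in\mathbb R^d$ be a unit vector. From $r=e_s-f$ we get $\langle u,r\rangle\langle u,f\rangle\le\langle u,e_s\rangle^2/4$. Hence
$$
\frac12\frac{\mathrm d}{\mathrm dt}|B^\top u|^2\le|B^\top u|+\frac d4\,\mathbb E_n\langle u,e_s\rangle^2\le|B^\top u|+C,
$$
which proves $\|B_t\|\le C'$.

Next let $Q=L-\frac12\|e_s\|_n^2=\frac12\|f\|_n^2-\langle e_s,f\rangle_n$. Its derivatives in $B$ and $W$ equal those of $L$, so
$$
\dot Q\le\dot s\,\langle y,f\rangle_n-(1-\alpha)\gamma_Bd\|G_B\|_F^2 .
$$
Integrating, and using (6) and Lemma 5(c), gives
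$$
\tfrac12\|f_t\|_n^2+\int_0^t(1-\alpha)\gamma_Bd\|G_B\|_F^2\le C'\zeta .
$$
By Cauchy–Schwarz, the gradient part of $B_t-B_0$ has squared Frobenius norm at most $C'd\zeta$. The polar part has squared Frobenius norm at most $dA^2$. The bound for $W$ follows from (5). ∎

**Proof of Proposition 1.** The bound on $\mathrm{mem}(t_g)$ follows from (6). During the prefix, (7) shows that $s$ moves toward $s_\star$ at unit speed whenever their distance exceeds $CA+o(1)$. Since $t_g\ge s_\star$, we get $|s_{t_g}-s_\star|\le CA+o(1)$.

Both matrices have moved by at most $A$ in operator norm, so $|f_{t_g}(y)|\le|B_0h_0(y)|+CA$ for every $y$. With Lemma 5(c), this proves the bound on $\mathrm{gen}(t_g)$.

For gradient flow, (7) gives $s_t=s_\star(1-e^{-(1+\sigma^2)t})+o(1)$. Write
$$
f_t=B_t\bar h+B_t\tilde h+B_t(h_t-h_0).
$$
We have $\|B_t\|\le C'$ and $\|B_t\|_F,\|W_t-W_0\|_F\le C'\sqrt d$. By Lemma 5(b), the last two terms have norm at most $C'N^{-1/2}$ under both laws. The first term is a constant vector, and it is $o(1)$ because $\|f_t\|_n=o(1)$. Thus $\|f_t\|_{\rm pop}=o(1)$. ∎

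## C The polar factor of the hidden-layer gradient

Define
$$
H_s=\mathbb E_n[\Lambda_0B_0^\top e_s\,\phi^\top],\qquad T_s=\mathbb E_n[(e_s\otimes\phi)\,\phi^\top].
$$
Thus $H_s$ is the negative hidden-layer gradient at the initial matrices when the residual is $e_s$. By (2), $\|T_s\|_*\le R_s+o(1)$. The next lemma shows that this bound is nearly attained.

**Lemma 8.** *With probability tending to one, for all $s\in[0,1]$,*
$$
\|T_s\|_*\ge R_s-Ck^{-1/2},\qquad \|H_s-c_1JT_s\|_*\le Ck^{-1/2}.
$$

We use two classical inequalities:

- For positive semidefinite $X,Y$, $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_*$ (Powers and Størmer, 1970).
- For any $X,Y$ with decreasingly ordered singular values, $\|X+Y\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(Y)|$ (Mirsky, 1960).

The second implies
$$
\|X+Y\|_*\ge\|X\|_*+\|Y\|_*-2\operatorname{rank}(X)\,\|Y\|. \tag{8}
$$

**Proof.** By (2), all quantities in the statement are $C$-Lipschitz in $s$. It suffices to treat a grid of mesh $1/k$, and hence one fixed $s$.

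*Step 1: harmonics around each training point.* Let $\xi_i=x_i/|x_i|$, and let $\omega$ be the normalized component of $\varepsilon$ orthogonal to $\xi_i$. Given $i$, it is uniform on the unit sphere of $\xi_i^\perp$. Put
$$
\check\phi=\big(\sqrt{1-\beta}\,\xi_i+\sqrt\beta\,\omega\big)^{\otimes k},\qquad \check e=(1-s)\xi_i-s\sigma\omega .
$$
Then $|\check\phi|=1$, $|\check e|=R_s$, and $\|\phi-\check\phi\|_n+\|e_s-\check e\|_n=o(1)$.

Let $P_j$ be the orthogonal projection onto functions of $(i,\omega)$ that are, for each $i$, spherical harmonics of degree $j$ in $\omega$. Its rank is $n_j\sim nd^j/j!$. It acts coordinatewise on vector-valued functions.

Suppose a Hilbert-space-valued function $g$ satisfies
$$
\langle g(i,\omega),g(i,\omega')\rangle=\sum_qp_q\langle\omega,\omega'\rangle^q,
$$
with summable coefficients $p_q\ge0$ independent of $i$ and $d$. By the Funk–Hecke formula, this kernel acts as a scalar on each space of harmonics. Its trace on degree $j$ is $\|P_jg\|_n^2$, and
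$$
\|P_jg\|_n^2\to p_j . \tag{9}
$$

To prove (9), consider one monomial $\langle\omega,\omega'\rangle^q$. Its traces on the harmonic spaces are nonnegative, sum to one, and vanish for $j>q$. For $j<q$, the trace is at most the square root of the dimension times the Hilbert–Schmidt norm, which is $O(d^{(j-q)/2})$. Dominated convergence in $q$ gives (9).

For $g=\check\phi$, the coefficients are $\pi_j=\Pr\{\mathrm{Bin}(k,\beta)=j\}$. For $g=\check e\otimes\check\phi$, they are
$$
\pi_j'=(1-s)^2\pi_j+s^2\sigma^2\pi_{j-1},\qquad\pi_{-1}=0 .
$$

*Step 2: each degree has a nearly flat spectrum.* Let $g$ be one of these two functions, and let $j<k-a$. The equal-index part of $P_j\Gamma_g^*\Gamma_gP_j$ is $(p_j+o(1))P_j/n_j$.

For distinct indices, the unit vectors defining $\check\phi$ are independent and uniform once we average over the data. By (3), the remaining part therefore has nuclear norm at most $\sqrt{n_j}\,O_P(d^{-k/2})=o(1)$.

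The Powers–Størmer inequality and the polar decomposition now give
$$
\Gamma_gP_j=\sqrt{p_j/n_j}\;V_{g,j}+o(1)
$$
in Hilbert–Schmidt norm. Here $V_{g,j}$ is isometric on the range of $P_j$ and zero on its complement. Such an isometry exists because $n_j\le d^k$.

It follows that $\Gamma_{\check e\otimes\check\phi}P_j\Gamma_{\check\phi}^*$ is within $o(1)$, in nuclear norm, of a matrix $Y_j$ that equals $\sqrt{\pi_j\pi_j'}/n_j$ times a partial isometry of rank $n_j$.

*Step 3: the nuclear norms add.* The function $\check\phi$ has degree at most $k$ in $\omega$. Chebyshev's inequality gives $\sum_{j\ge k-a}\pi_j\le C/k$. So (2) and (9) imply
$$
\Big\|T_s-\sum_{j<k-a}Y_j\Big\|_*\le Ck^{-1/2}+o(1).
$$
The matrix $\sum_{j'<j}Y_{j'}$ has rank $o(n_j)$, and $\|Y_j\|\le C/n_j$. Applying (8) successively gives
$$
\Big\|\sum_{j<k-a}Y_j\Big\|_*\ge\sum_{j<k-a}\sqrt{\pi_j\pi_j'}-o(1)\ge R_s\sum_{j<k-a}\min\{\pi_j,\pi_{j-1}\}-o(1).
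$$
The binomial law is unimodal, so
$$
\sum_{j\le k}\min\{\pi_j,\pi_{j-1}\}=1-\max_j\pi_j\ge1-Ck^{-1/2}.
$$
The terms with $j\ge k-a$ contribute at most $C/k$ to this sum. This proves the first claim.

*Step 4: the other Hermite components contribute little.* Let $\psi(z)=\rho'(z)-c_1z$. It is Lipschitz, and its expansion in orthonormal Hermite polynomials has coefficients $c_q$ for $q\ne1$ only. We have
$$
H_s-c_1JT_s=\mathbb E_n[z\phi^\top],\qquad z_l=\psi(Z_l)\langle b_l,e_s\rangle/\sqrt m .
$$
Define $\check z$ in the same way from $\check e$ and $\check\phi$. Taking expectations over the initialization shows that $\|z-\check z\|_n=o(1)$.

Regard $\check z$ as taking values in $L^2(\text{initialization};\mathbb R^m)$. With $t=\langle\omega,\omega'\rangle$, its equal-index kernel is
$$
\big((1-s)^2+s^2\sigma^2t\big)\sum_{q\ne1}c_q^2\,(1-\beta+\beta t)^{kq}.
$$
The coefficients of this series form a mixture, of bounded total mass, of the laws $\mathrm{Bin}(kq,\beta)$ and $1+\mathrm{Bin}(kq,\beta)$ with $q\ne1$.

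Let $I=[k\beta/2,\,3k\beta/2]$ and $P=\sum_{j\in I}P_j$. The laws with $q=0$ give $I$ no mass. By Chebyshev's inequality, those with $q\ge2$ give it mass at most $C/k$, and $\mathrm{Bin}(k,\beta)$ gives its complement mass at most $C/k$.

Given the data, $\|P\check z\|_n^2$ and $\|\check z\|_n^2$ are averages of $m$ independent terms of bounded variance, so they concentrate around their means. By (9), with probability tending to one,
$$
\|P\check z\|_n^2\le C/k,\qquad\|\check\phi-P\check\phi\|_n^2\le C/k,\qquad\|\check z\|_n\le C .
$$
Since $P$ is self-adjoint,
$$
\mathbb E_n[\check z\check\phi^\top]=\mathbb E_n[(P\check z)\check\phi^\top]+\mathbb E_n[\check z(\check\phi-P\check\phi)^\top].
$$
Applying (2) proves the second claim. ∎

**Proof of Proposition 4.** We have $\dot h=\Lambda_t\dot W\phi$. By the proof of (5), the gradient part of $\dot W$ contributes at most $C\sqrt{\gamma_Wt_1/N}$ to $B_0(h_{t_1}-h_0)$. It remains to show that, for $t\le t_1$, $s=s_t$ and any $U=\operatorname{pol}(G_W)$,
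$$
\|B_0\Lambda_tU\phi-c_1e_s/R_s\|_n\le\delta. \tag{10}
$$

First we control the change in $\Lambda$. Let $\lambda_l$ be the diagonal entries of $\Lambda_t-\Lambda_0$. They are bounded, and $|\lambda_l|\le C\sqrt m\,|((W_t-W_0)\phi)_l|$. If $m\,\mathbb E_n\sum_lu_l^4\le C$, then Cauchy–Schwarz and Lemma 7 give
$$
\|(\Lambda_t-\Lambda_0)u\|_n^2\le C\Big(\frac1m\mathbb E_n\sum_l\lambda_l^4\Big)^{1/2}\le C\|(W_t-W_0)\phi\|_n\le C'\zeta. \tag{11}
$$
By Lemma 5(c), this applies to $B_0^\top e_s$ and to $J(e_s\otimes\phi)$.

Next we compare $G_W$ with $H_s$. Using $r_t=e_s-f_t$, together with (2), (11), Lemma 5(a) and Lemma 7,
$$
\|G_W-H_s\|_*\le C\|B_t^\top f_t\|_n+C\|(B_t-B_0)^\top e_s\|_n+\|(\Lambda_t-\Lambda_0)B_0^\top e_s\|_n\le C'\sqrt\zeta .
$$
By Lemma 8, $\|G_W-c_1JT_s\|_*\le\eta$, where $\eta=Ck^{-1/2}+C'\sqrt\zeta$.

Now put $u=J(e_s\otimes\phi)/R_s$. Since $J$ is an isometry up to $o(1)$, we have $\|u\|_n=1+o(1)$. The defining property of $U$ and Lemma 8 give
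$$
c_1R_s\langle U\phi,u\rangle_n=\langle U,c_1JT_s\rangle\ge\|G_W\|_*-\eta\ge c_1\|JT_s\|_*-2\eta\ge c_1R_s-C\eta .
$$
Because $\|U\phi\|_n\le1$, it follows that $\|U\phi-u\|_n^2\le C\eta$.

Replace $U\phi$ by $u$ in (10), then replace $\Lambda_t$ by $\Lambda_0$ using (11), and apply Lemma 5(c). The left side of (10) is at most $C\sqrt\eta+C'\sqrt\zeta+o(1)$. This is below $\delta$ once $k$ is large and $A_0$ is small. The required $k$ does not depend on $t_1$. ∎

## D Proofs of the upper bounds

The loss is convex in $(s,B)$. The following lemma is the usual comparison estimate for convex gradient flow, adapted to moving features.

**Lemma 9.** *Let $\gamma_B>0$ and $t_2>t_1+2M$. Suppose fixed $s^\circ$ and $B^\circ$ satisfy $\|x-s^\circ y-B^\circ h_t\|_n\le\delta$ for all $t\in[t_1,t_2]$. Put*
$$
\Psi(t)^2=\gamma_B(s_t-s^\circ)^2+\|B_t-B^\circ\|_F^2/d .
$$
*Then*
$$
\|r_{t_2}\|_n^2\le\delta^2+\frac{C\,(1+\Psi(t_1)^2)}{\gamma_B\,(t_2-t_1-2M)} .
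$$

**Proof.** We may assume $E:=\|r_{t_2}\|_n^2-\delta^2>0$. Let $r_t^\circ=x-s^\circ y-B^\circ h_t$. Equation (1) and $\|\operatorname{pol}(G_B)\|_F\le\sqrt d$ give
$$
\frac{\mathrm d}{\mathrm dt}\Psi^2\le3\alpha\Psi+2\gamma_B(1-\alpha)\langle r_t,r_t^\circ-r_t\rangle_n\le3\alpha\Psi-\gamma_B(1-\alpha)E .
$$
The last step uses $2\langle r,r^\circ-r\rangle_n\le\|r^\circ\|_n^2-\|r\|_n^2$ and the monotonicity of $L$.

Since $\int_0^\infty\alpha\le2M$, we get $\Psi\le\Psi(t_1)+3M$ on the whole interval. Integrating the displayed inequality proves the lemma. ∎

A small residual implies memorization. Indeed $\|D_{\rm emp}-D_t\|_n\le\|r_t\|_n$, so (4) gives
$$
1-\mathrm{mem}(t)=\frac{\langle D_{\rm emp}-D_t,\Delta\rangle_n}{\|\Delta\|_n^2}\le C\|r_t\|_n. \tag{12}
$$
Below we obtain $\|r_{t_2}\|_n\le C\delta$, with $C$ independent of $\delta$ and $k$. We fix $\delta\le1/2$ small enough that (12) then gives $\mathrm{mem}(t_2)\ge\theta$.

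**Decoding the Learned Features.** Consider a QGD schedule, so that $A\ge\nu s_\star$. By the envelope, there is $t_1=t_1(\delta,\sigma,M)\ge M$ with $\nu\int_{t_1}^\infty\alpha\le\delta A$. Choose $k$ and $A_0$ as in Proposition 4 and Lemma 7. Set
$$
\lambda=c_1\nu\int_0^{t_1}\frac{\alpha(t)}{R_{s_t}}\,dt,\qquad s^\circ=\frac{c_1\nu}\lambda\int_0^{t_1}\frac{\alpha(t)s_t}{R_{s_t}}\,dt,\qquad B^\circ=\frac{B_0}\lambda .
$$
Then $A/C\le\lambda\le CA$ and $s^\circ\in[0,1]$. Lemma 7 gives $\Psi(t_1)\le C'/A$.

For $t\in[t_1,t_2]$, decompose
$$
B_0h_t=B_0h_0+B_0(h_{t_1}-h_0)+B_0(h_t-h_{t_1}).
$$
Lemma 5(c), Proposition 4 and (5) control the three terms, in that order. They yield
$$
\|x-s^\circ y-B^\circ h_t\|_n\le C\delta+\frac CA\Big(\frac1n+\sqrt{\gamma_Wt_2/N}\Big). \tag{13}
$$

Take $t_2=K/(\gamma_BA^2)$. We choose the constant $K$ large enough that $t_2\ge2(t_1+2M)$ and the fraction in Lemma 9 is at most $\delta^2$. For large $d$, the right side of (13) is at most $C\delta$ in each of two cases:

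1. $\gamma_W=0$ and $A\ge1/N$.
2. $\gamma_W=1$ and $\gamma_BA^4N\ge K/\delta^2$.

In either case, Lemma 9 and (12) give $\tau_\theta\le K/(\gamma_BA^2)$. The second case completes the proof of Proposition 3. ∎

**Decoding the Initial Features.** Let $\gamma_B=1$ and $\gamma_W=0$. Take $s^\circ=0$ and $B^\circ=B^\dagger$ from Lemma 5(d). By (5), for all $t$,
$$
\|x-B^\dagger h_t\|_n\le o(1)+C_k\sqrt N\,A .
$$
This is at most $\delta$ when $A\le c_kN^{-1/2}$, for a small constant $c_k>0$ depending on $k$ and $\delta$. That range includes gradient flow. Since $\Psi(0)^2\le C_kN$, Lemma 9 with $t_1=0$ and (12) give $\tau_\theta=O(N)$.

If instead $A>c_kN^{-1/2}$, then $A\ge1/N$ for large $N$, and the first case above gives $\tau_\theta\le K/A^2$. In both ranges $\tau_\theta=O(N/(1+NA^2))$, which completes the proof of Proposition 2. ∎
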